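# Conjugate kinetic energies in Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** It has been proposed that the kinetic energy in Hamiltonian Monte Carlo should be matched to the convex conjugate of the potential. We ask how quickly the sampler mixes when the match is exact. For convex potentials with at least power growth, and exact dynamics run for a random time of order one, we bound the relaxation time with no reference to a condition number, and show that its worst case in dimension $d$ is of order exactly $d^2$. Among targets with condition number at most $\kappa$ the worst case is of order $\min(\kappa,d^2)$. For sign-symmetric targets we also optimize the mean integration time, and find that the worst-case total time is of order $d^{3/2}$. The slow example is exponentially close to a product target on which the same rule has bounded relaxation time, and the $d^2$ slowdown persists under leapfrog integration. Imposing conjugacy only in the tails restores a dimension-free bound.

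## 1 Introduction

Hamiltonian Monte Carlo samples from a density proportional to $\exp\{-U(x)\}$ by repeatedly drawing a momentum $p$ with density proportional to $\exp\{-K(p)\}$ and following the flow generated by $U(x)+K(p)$. An introduction is given in Neal (2011). The kinetic energy $K$ is left to the user.

Livingstone et al. (2019) analyse this choice through the composite gradient $\nabla K\circ\nabla U$ and the implicit noise $\nabla K(p)$. To make the flow fast but numerically stable in the tails they recommend $\nabla K\approx(\nabla U)^{-1}$, so that $K$ approximates the convex conjugate $U^*$. For a Gaussian target the exact conjugate is the ideal preconditioner, and for one-dimensional power laws they show that it makes the period of the flow independent of the energy. In optimization the idea works in full generality. Maddison et al. (2018) prove that damped Hamiltonian dynamics with the symmetrized conjugate minimize a convex function at a rate which depends on neither the function nor the dimension.

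We study whether the same is true for sampling. The theory for Gaussian momenta is well developed. Chen & Vempala (2019) show that with short exact trajectories the worst-case relaxation time is of the order of the condition number, and longer random trajectories give a square-root improvement in total time (Lu & Wang, 2022; Eberle & Lörler, 2024; Mitra et al., 2026). Langevin dynamics with other kinetic energies are treated in Stoltz & Trstanova (2018) and Brigati & Stoltz (2023), with constants that depend on the particular $U$ and $K$. For the conjugate choice we know of no earlier bound which is uniform over such targets, and of no lower bound which grows with the dimension.

We find that conjugacy removes the condition number but not the dimension. Under a lower bound on the growth of $U$ the relaxation time is $O(d^2)$, however stiff or light-tailed the target. It is $O(1)$ for product targets and for the convex Ginzburg–Landau model. The order $d^2$ is nevertheless attained, and the cause is the implicit noise. The conjugate adapts to the curvature of $U$ at the random point $\nabla K(p)$, and in high dimensions this point can lie in a region which the target almost never visits.

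The upper bounds use a test function of the kind familiar from hypocoercivity (Dolbeault et al., 2015; Andrieu et al., 2021; Lu & Wang, 2022), together with estimates that require no control of $\nabla^2U$ or $\nabla^2K$. The lower bounds adapt an idea of Klartag (2018), who disproved a conjecture of Kuperberg by finding a convex body such that both it and its polar are widely spread in the same direction. A widely spread momentum does not by itself make a sampler slow. We need the stronger property that the implicit noise is small, and we also need to control the Hessian.

### 1.1 Setup, notation and assumptions

**Definition 1.** For $1<\alpha\le2$, let $\mathcal U_d(\alpha)$ be the set of $C^2$ functions $U:\mathbb R^d\to[0,\infty)$ with positive definite Hessian, $U(0)=0$ and
$$x^T\nabla U(x)\ge\alpha U(x)\qquad(x\in\mathbb R^d).\tag{1}$$
We call $U$ *unconditional* if it is unchanged by reversing the sign of any coordinate. It has *condition number at most* $\kappa$ if $\sigma I\preceq\nabla^2U\preceq\kappa\sigma I$ for some $\sigma>0$.

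Condition (1) says that $U(x)/\|x\|^\alpha$ is nondecreasing along rays. No upper bound is placed on the growth of $U$. We write $\beta=\alpha/(\alpha-1)$.

The conjugate $U^*(p)=\sup_x\{x^Tp-U(x)\}$ is $C^2$, with $\nabla U^*=(\nabla U)^{-1}$. Following Maddison et al. (2018), we take the *conjugate kinetic energy* to be
$$K(p)=\{U^*(p)+U^*(-p)\}/2,\tag{2}$$
which is $U^*$ when $U$ is even. If $p=\nabla U(x)$ then $U^*(p)=x^Tp-U(x)\ge x^Tp/\beta$. This, convexity and Young's inequality give
$$0\le K(p)\le p^T\nabla K(p)\le\beta K(p),\qquad |x^Tp|\le U(x)+2K(p)\tag{3}$$
for all $x$ and $p$. In particular $K$ and $\nabla K$ grow at most polynomially.

Let $\pi$ and $\nu$ have densities proportional to $e^{-U}$ and $e^{-K}$, let $\mu=\pi\otimes\nu$, and let $\varphi_t$ be the flow of $\dot x=\nabla K(p)$, $\dot p=-\nabla U(x)$. Except in section 4.3 we use the exact flow with exponential integration times, as in Bou-Rabee & Sanz-Serna (2017).

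> **Algorithm 1.** Randomized Hamiltonian Monte Carlo
>
> Given $x^0$ and $\tau>0$, repeat for $i=1,2,\dots$
>
> 1. Draw $p\sim\nu$ and an independent exponential time $T$ with mean $\tau$.
> 2. Let $x^i$ be the position component of $\varphi_T(x^{i-1},p)$.

The transition kernel $P$ is $\pi$-reversible. Its Dirichlet form and relaxation time are
$$\mathcal E(f)=\int f(f-Pf)\,d\pi,\qquad t_{\rm rel}=\sup_f\frac{\operatorname{var}_\pi(f)}{\mathcal E(f)},$$
where $f$ ranges over nonconstant functions in $L^2(\pi)$. Thus $2t_{\rm rel}-1$ is the worst integrated autocorrelation time, and $\tau t_{\rm rel}$ measures the total integration time per effective sample.

Unless otherwise stated $K$ is given by (2) and expectations are under $\mu$. We write $v=\nabla K(p)$ for the implicit noise, $\Sigma_\pi$ and $\Sigma_\nu$ for covariance matrices, and $C_P(\pi)$ for the least constant in the inequality $\operatorname{var}_\pi(f)\le C_P(\pi)E\|\nabla f\|^2$. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the $L^2(\mu)$ norm is $\|\cdot\|_2$. The letters $c$ and $C$ denote positive universal constants, whose values may change from line to line.

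## 2 General observations

An invertible change of variables $x\mapsto Bx$, $p\mapsto B^{-T}p$ preserves (1), (2) and $t_{\rm rel}$. The conjugate sampler is therefore unaffected by linear ill-conditioning, and we may choose coordinates freely.

Integration by parts gives $E(vp^T)=I$. We measure the fluctuations about this identity by
$$V(K)=\sup\{\operatorname{var}(v^TMp):M=M^T,\ \|M\|_F\le1\},$$
which equals 2 for $K(p)=\|p\|^2/2$.

**Proposition 1.** *Let $U$ and $K$ be any $C^2$ convex functions with $e^{-U}$ and $e^{-K}$ integrable, $K$ even and $\nabla K$ of at most polynomial growth. Then*
$$\max\left\{1,\ \frac{\operatorname{var}(U)}{\operatorname{var}(K)},\ \max_j\frac{\operatorname{var}(x_j)}{\tau^2E(v_j^2)}\right\}\le t_{\rm rel}\le1+V(K)+\frac{\|\Sigma_\nu\|\,C_P(\pi)}{\tau^2}.$$

The left-hand side shows two ways in which a sampler can be slow. Refreshing the momentum may hardly change the energy, which is the effect diagnosed in Betancourt (2016), or the implicit noise may be small compared with the width of the target.

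**Remark 1.** The recently proved Kannan–Lovász–Simonovits conjecture states that $C_P(\pi)\le C\|\Sigma_\pi\|$ for every log-concave $\pi$; see Bizeul et al. (2026). Hence $K(p)=p^T\Sigma_\pi p/2$ always gives $t_{\rm rel}\le3+C/\tau^2$, although its composite gradient may grow arbitrarily fast. We use this theorem only here and in Proposition 6.

## 3 The conjugate kinetic energy

### 3.1 Bounds which are free of the condition number

**Proposition 2.** *Let $U\in\mathcal U_d(\alpha)$ and $\tau>0$.*

*(i) It holds that $t_{\rm rel}\le C(\beta^2d^2+d^2/\tau^2)$.*

*(ii) If $U$ is unconditional, then $t_{\rm rel}\le C(\beta d+d^2/\tau^2)$.*

*(iii) If $U$ is a sum of functions of disjoint blocks of at most $k$ coordinates, then $t_{\rm rel}\le C(\beta^2k^2+k^2/\tau^2)$.*

*(iv) If $\nabla^2U\succeq\sigma I$ for some $\sigma>0$, then $t_{\rm rel}\le2+(1+\tau^{-2})\|\Sigma_\nu\|/\sigma$. Here $\|\Sigma_\nu\|\le\sup_x\|\nabla^2U(x)\|$, and if $U$ is even then $\Sigma_\nu\preceq E\{\nabla^2U(v)\}$.*

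Part (iii) with $k=1$ supports the use of the conjugate for product targets. A single integration time serves any number of coordinates, whatever their scales and however light their tails.

**Remark 2.** Some growth condition is needed even when $d=1$. The potential $\{(\delta^2+x^2)^{\alpha/2}-\delta^\alpha\}/\alpha$ lies in $\mathcal U_1(\alpha)$. As $\delta\to0$ it converges uniformly to $|x|^\alpha/\alpha$, and its conjugate converges uniformly to $|p|^\beta/\beta$. The lower bound $\operatorname{var}(U)/\operatorname{var}(K)$ then tends to $\beta/\alpha$, which is unbounded as $\alpha\to1$.

### 3.2 Illustrative example

In its disordered phase, the Ginzburg–Landau model considered by Livingstone et al. (2019) has the form
$$U(x)=\sum_i\left(\frac\sigma2x_i^2+\frac\gamma4x_i^4\right)+\frac J2\sum_{i\sim j}(x_i-x_j)^2,$$
where $\sigma,\gamma,J>0$ and the second sum is over the edges of a periodic three-dimensional lattice with $d$ sites. This potential lies in $\mathcal U_d(2)$ and has infinite condition number.

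Since $p=\nabla U(v)$, we have $d=E\{v^T\nabla U(v)\}\ge\gamma\sum_iE(v_i^4)$. Translation invariance then gives $E(v_i^2)\le\gamma^{-1/2}$. The lattice Laplacian has norm at most 12, so by part (iv)
$$t_{\rm rel}\le2+(1+\tau^{-2})\{1+(3\gamma^{1/2}+12J)/\sigma\}$$
for every lattice size.

## 4 The implicit noise

### 4.1 A target on which the conjugate choice is slow

For even $U$ we have $\nabla^2K(p)=\{\nabla^2U(v)\}^{-1}$, so the sampler is preconditioned for the curvature at $v$. If the target is Gaussian then $v$ and $x$ have the same law. Suppose instead that the coordinates of $x$ are nearly uniform on $[-1,1]$. The momenta are then nearly Laplace, and each $v_i$ has a larger second moment than $x_i$. In high dimensions a sphere separates typical values of $x$ from typical values of $v$. Stiffening $U$ outside this sphere changes the kinetic energy but has almost no effect on the target.

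To make this precise, let $\omega$ be the even function with $\omega(0)=\omega'(0)=0$ and $\omega''(r)=\min\{(|r|-1)_+,1\}$, and set
$$u_\lambda(r)=(1+\lambda)r^2/m+m\,\omega(r)\qquad(0\le\lambda\le1).$$
Here $m\ge1$ is a universal constant, fixed in Lemma B3. Let $n=d-2$ and $\ell=n/(200m)$, and define
$$a(r)=r^2+n\,\omega(r),\qquad b_1(r)=\ell|r|-2\log(1+\ell|r|/2),\qquad b_2(r)=(\ell^2r^2+n^{-2})^{1/2}-n^{-1}.$$
Writing $x=(z_1,z_2,y)$ with $y\in\mathbb R^n$, put
$$U_0(x)=a(z_1)+a(z_2)+\sum_{i=1}^nu_0(y_i),\qquad D(x)=b_1(z_1)+b_2(z_2)+\frac{\|y\|^2-0.4n}m.$$
Finally, fix a $C^2$ convex function $\chi$ with $\chi(r)=0$ for $r\le0$ and $\chi(r)=r-1$ for $r\ge2$, and set
$$U=U_0+\chi(D).\tag{4}$$

**Proposition 3.** *There is a universal $d_0$ such that for $d\ge d_0$ the potential (4) is unconditional, lies in $\mathcal U_d(2)$ and satisfies $cI\preceq\nabla^2U\preceq Cd^3I$. Furthermore:*

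*(i) $\pi$ is within total variation distance $Ce^{-cd}$ of the product distribution $\pi_0$ with potential $U_0\in\mathcal U_d(2)$;*

*(ii) $\operatorname{var}(z_1)\ge c$ and $E(v_1^2)\le C/d^2$, so that $t_{\rm rel}\ge cd^2/\tau^2$ for every $\tau>0$;*

*(iii) $t_{\rm rel}\ge cd$ for every $\tau\le e^{cd}$.*

*If $b_2$ is replaced by zero, then all statements other than (iii) still hold, and $\nabla^2U\preceq Cd^2I$.*

The two special coordinates illustrate the two mechanisms of section 2. The first moves at speed $O(1/d)$. The second has an almost conserved energy of its own, which is changed appreciably by only a fraction $O(1/d)$ of the momentum refreshments.

At $\tau=1$, Proposition 2(iii) shows that the conjugate sampler for $\pi_0$ has bounded relaxation time. An exponentially small change in the target therefore slows the method by a factor of order $d^2$.

### 4.2 Worst-case rates

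We write $\asymp$ for equality up to factors which depend only on $\alpha$.

**Proposition 4.** *Let $d\ge1$ and $1<\alpha\le2$.*

*(i) For $\tau\le1$, the supremum of $t_{\rm rel}$ over $\mathcal U_d(\alpha)$ is $\asymp d^2/\tau^2$.*

*(ii) For $\tau\le1$ and $\kappa\ge1$, the supremum over members with condition number at most $\kappa$ is $\asymp\min(\kappa,d^2)/\tau^2$.*

*(iii) For $\tau\le e^{cd}$, the supremum over unconditional members is $\asymp d+d^2/\tau^2$. Over the same class,*
$$\sup_U\ \inf_{\tau>0}\ \tau\,t_{\rm rel}\asymp d^{3/2}.$$

As a comparison for (ii), suppose that $\sigma I\preceq\nabla^2U\preceq\kappa\sigma I$. The quadratic energy $\|p\|^2/(2\kappa\sigma)$ has a composite gradient with Lipschitz constant at most one, and Proposition 1 gives it $t_{\rm rel}\le3+\kappa/\tau^2$. When $\kappa\le d^2$, the full conjugate therefore has the same worst-case order as a choice which uses only the Lipschitz constant of $\nabla U$.

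### 4.3 The leapfrog integrator

Consider now the Metropolis-adjusted method with $L$ leapfrog steps of size $\varepsilon$, where $L$ is drawn independently of the state.

**Proposition 5.** *Take $U$ as in (4) with $b_2=0$ and $d\ge d_0$, and let $f(x)=(1/2-|z_1|)_+$. For every $T_0\ge1$ there are $\varepsilon_0,C_0>0$, depending only on $T_0$, such that if $\varepsilon\le\varepsilon_0$ and $L\varepsilon\le T_0$ almost surely, then the lag-one autocorrelation of $f$ at equilibrium is at least $1-C_0/d^2$.*

For a reversible chain, a lag-one autocorrelation $\rho$ forces an integrated autocorrelation time of at least $(1+\rho)/(1-\rho)$. At least order $d^2$ iterations are therefore needed per effective sample of a bounded function of one coordinate.

## 5 General guidelines

Livingstone et al. (2019) derive their recommendation from the tails, and separately favour an implicit noise which looks Gaussian in the centre of the space. The next result shows that these two aims are always compatible for even potentials in our class.

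**Proposition 6.** *For every even $U\in\mathcal U_d(\alpha)$ there is an even convex $C^2$ kinetic energy such that $\nabla K\circ\nabla U(x)=x$ outside a compact set and $t_{\rm rel}\le4+C/\tau^2$ for every $\tau>0$.*

The compact set may be very large, so this is not a bound on computational cost. It does show that the loss in Proposition 4 is not a necessary price for a linear composite gradient in the tails.

Proposition 1 also suggests a simple check on any proposed kinetic energy. The quantities $E(v_j^2)$ can be estimated from momentum draws alone. If one of them is much smaller than $\operatorname{var}(x_j)/\tau^2$, then the sampler must be slow.

## 6 Discussion

The dimension-free rate of Hamiltonian descent has no counterpart for the sampler studied here. Young's inequality, on which that rate is built, still removes the condition number. But it controls $x^Tp$ only through the total energy, which can be of order $d$ at equilibrium, and Proposition 3 shows that the resulting factor $d^2$ cannot be avoided.

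Our upper bounds concern the exact flow, and take no account of the cost of evaluating $U^*$ or drawing from $\nu$. The constants in Proposition 3 have not been optimized. For $\tau\ge d^{1/2}$ and potentials which are not unconditional, we have an upper bound of order $d^2$ and, for $\tau\le e^{cd}$, a lower bound of order $d$. This gap would be closed by showing that $V(K)=O(d)$ for fixed $\alpha$ whenever $\Sigma_\nu=I$, which we have proved only in the unconditional case.

## A Proofs of propositions

We use four known facts.

**(F1)** A log-concave law on $\mathbb R$ with mean zero and variance one has density at most 1 and fourth moment at most $C$ (Lovász & Vempala, 2007, section 5).

**(F2)** If $\pi$ is log-concave, then $C_P(\pi)\le CE\|x\|^2$ (Kannan et al., 1995; Bobkov, 1999). The Poincaré constant of a product is the largest of those of its factors.

**(F3)** Under a density proportional to $e^{-W}$ with $\nabla^2W\succ0$, it holds that $\operatorname{var}(f)\le E\{\nabla f^T(\nabla^2W)^{-1}\nabla f\}$ (Brascamp & Lieb, 1976).

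**(F4)** Let $\mathcal L=\Delta-\nabla U^T\nabla$, with $U$ convex and $C^2$. The functions $\mathcal L\phi$ with $\phi\in C_c^\infty$ are dense among the mean-zero functions in $L^2(\pi)$, and
$$E(\mathcal L\phi)^2=E\|\nabla^2\phi\|_F^2+E(\nabla\phi^T\nabla^2U\,\nabla\phi).$$
See Cordero-Erausquin et al. (2004).

*Proof of Proposition 1.* The level sets of $U+K$ are compact, so the flow is defined for all times, and it preserves $\mu$. It induces a strongly continuous unitary group on $L^2(\mu)$, with skew-adjoint generator $A$. A $C^1$ function $h$ lies in the domain of $A$, with
$$Ah=v^T\nabla_xh-\nabla U^T\nabla_ph,$$
whenever $h$ and this expression are square integrable.

Put $S=(I-\tau A)^{-1}$, so that $Pf=E(Sf\mid x)$. For every $g\in L^2(\mu)$, the function $(I-S)g=-\tau ASg$ is orthogonal to $Sg$. Hence $S$ and $I-S$ are contractions and $\mathcal E(f)=\|(I-S)f\|_2^2$. For $w$ in the domain of $A$ we have $(I-S)w=-\tau SAw$, and so
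$$\mathcal E(f)^{1/2}\le\|f-w\|_2+\tau\|Aw\|_2.\tag{5}$$
The three lower bounds follow on taking, in turn, $w=E(f)$; $f=U$ and $w=U+K-E(K)$; and $f=w=x_j$.

For $h$ in the domain of $A$, skew-adjointness gives $\langle f,Ah\rangle=\langle(I-S)f,\,Ah+h/\tau\rangle$ and $\langle Ah,h\rangle=0$. Therefore
$$\langle f,Ah\rangle^2\le\mathcal E(f)\left(\|Ah\|_2^2+\tau^{-2}\|h\|_2^2\right).\tag{6}$$
Take $h=p^T\nabla\phi(x)$ with $\phi\in C_c^\infty$. Then
$$Ah=\mathcal L\phi+\{v^T(\nabla^2\phi)p-\operatorname{tr}\nabla^2\phi\},$$
and the term in braces has mean zero given $x$. Thus $\langle f,Ah\rangle=\langle f,\mathcal L\phi\rangle$, and by (F4)
$$\|Ah\|_2^2\le\{1+V(K)\}\|\mathcal L\phi\|_2^2.$$
The identity $E\|\nabla\phi\|^2=-\langle\phi-E\phi,\mathcal L\phi\rangle$ implies $E\|\nabla\phi\|^2\le C_P(\pi)\|\mathcal L\phi\|_2^2$, and hence
$$\|h\|_2^2\le\|\Sigma_\nu\|\,C_P(\pi)\|\mathcal L\phi\|_2^2.$$
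Substituting into (6) and letting $\mathcal L\phi\to f-E(f)$ gives the upper bound. ∎

*Proof of Proposition 2.* (i) Choose coordinates in which $\Sigma_\nu=I$. By independence of $x$ and $p$, (3) and Lemma B1,
$$E\|x\|^2=E(x^Tp)^2\le E(U+2K)^2\le Cd^2.$$
So $C_P(\pi)\le Cd^2$ by (F2).

Lemma B1 also gives $E\|v\|^4\le C\beta^4d^4$. For symmetric $M$, expanding in an eigenbasis and using Minkowski's inequality and (F1) gives $(E\|Mp\|^4)^{1/2}\le C\|M\|_F^2$. By the Cauchy–Schwarz inequality $V(K)\le C\beta^2d^2$, and Proposition 1 applies.

For the next two parts, suppose that $p$ is divided into blocks $p^{(i)}$ and that $K$ is unchanged by reversing the sign of any block. Divide $v$ and $M$ accordingly. For $i<j$, the term $v^{(i)T}M_{ij}p^{(j)}+v^{(j)T}M_{ji}p^{(i)}$ is odd in blocks $i$ and $j$ and even in the others. These terms are therefore uncorrelated with each other and with the diagonal terms, so
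$$\operatorname{var}(v^TMp)\le\operatorname{var}\Big(\sum_iv^{(i)T}M_{ii}p^{(i)}\Big)+2\sum_{i\ne j}E\big(v^{(i)T}M_{ij}p^{(j)}\big)^2.\tag{7}$$

(ii) A diagonal change of variables gives $\Sigma_\nu=I$, and $K$ remains unconditional. Use (7) with blocks of size one. Each $v_ip_i\ge0$, so the Cauchy–Schwarz inequality and (3) give
$$\Big(\sum_iM_{ii}v_ip_i\Big)^2\le\beta K\sum_iM_{ii}^2v_ip_i.$$
Integration by parts and Lemma B1 give $E(Kp_iv_i)=E\{\partial_i(Kp_i)\}=E(K)+1\le d+1$. Lemma B2 bounds the off-diagonal terms, and we obtain $V(K)\le C\beta d$. The bound on $C_P(\pi)$ is as in (i).

(iii) The kinetic energy is the sum of the conjugate kinetic energies of the blocks, and the potential of each block satisfies (1). A block-diagonal change of variables gives $\Sigma_\nu=I$. By the proof of (i) and (F2), $C_P(\pi)\le Ck^2$. By independence, the first term in (7) is at most $C\beta^2k^2\sum_i\|M_{ii}\|_F^2$, and for $i\ne j$
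$$E\big(v^{(i)T}M_{ij}p^{(j)}\big)^2\le\|M_{ij}\|_F^2\,E\|v^{(i)}\|^2\le C\beta^2k^2\|M_{ij}\|_F^2.$$
Hence $V(K)\le C\beta^2k^2$.

(iv) We have $\nabla^2K\preceq I/\sigma$, and $C_P(\pi)\le1/\sigma$ by (F3). Put $\xi=v^TMp-\operatorname{tr}M$. Integration by parts gives
$$E(\xi^2)=E\{(Mp)^T\nabla\xi\}=E\{(Mp)^T\nabla^2K\,Mp\}+\operatorname{tr}(M^2)\le(\|\Sigma_\nu\|/\sigma+1)\|M\|_F^2,$$
and Proposition 1 gives the stated bound. Finally (F3) gives $\Sigma_\nu\preceq E\{(\nabla^2K)^{-1}\}$. The matrix $(\nabla^2K)^{-1}$ has norm at most $\sup_x\|\nabla^2U(x)\|$, and it equals $\nabla^2U(v)$ when $U$ is even. ∎

*Proof of Proposition 3.* Lemma B4 gives the properties of $U$ and $U_0$, and Lemma B5 gives (i).

Write $p=(s_1,s_2,q)$ and $k_j=(a+b_j)^*$. Lemma B5 provides a product measure $\mu_0$ under which $z_j$ and $s_j$ have densities proportional to $e^{-a}$ and $e^{-k_j}$. It also provides a set $G$ on which $\partial_{z_j}U=a'(z_j)$ and $v_j=k_j'(s_j)$. Lemma B5(c) applies to all the functions below, because $\|\nabla U(x)\|\le Cn^3\|x\|$ and $\|\nabla K(p)\|\le C\|p\|$.

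(ii) Under $\mu_0$ the density of $z_j$ is at least $c$ on $[-1,1]$. So $\operatorname{var}(z_1)\ge c$ for large $n$. Lemmas B5 and B6 give $E(v_1^2)\le C/\ell^2+Ce^{-cn}$, and Proposition 1 applies.

(iii) Take
$$f=\exp\{-a(z_2)\},\qquad w=\exp\{-a(z_2)-k_2(s_2)\}.$$
Since $f=\exp(-z_2^2)$ when $|z_2|\le1$, we have $\operatorname{var}(f)\ge c$ for large $n$. The function
$$Aw=-w\{a'(z_2)v_2-k_2'(s_2)\partial_{z_2}U\}$$
vanishes on $G$, so $\|Aw\|_2\le Ce^{-cn}$.

Since $b_2(r)\ge\ell|r|-1/n$, we have $0\le k_2\le1/n$ on $[-\ell,\ell]$. Testing the supremum which defines $k_2$ at $r=\pm1$ gives $k_2(s)\ge|s|-\ell-1$. Hence $\mu_0(|s_2|>\ell)\le e^2/\ell$. As $|f-w|\le\min(1,k_2)$, it follows that $\|f-w\|_2^2\le C/n$.

Inequality (5) now gives $\mathcal E(f)^{1/2}\le Cn^{-1/2}+C\tau e^{-cn}$. This proves (iii) after decreasing $c$. ∎

*Proof of Proposition 4.* The upper bounds follow from parts (i), (ii) and (iv) of Proposition 2, with $\tau=d^{1/2}$ for the last statement.

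Note that $\mathcal U_d(2)\subseteq\mathcal U_d(\alpha)$. For $d\ge d_0$, the lower bounds on $t_{\rm rel}$ in (i) and (iii) are given by Proposition 3. The same potential has $\tau t_{\rm rel}\ge c(\tau d+d^2/\tau)\ge cd^{3/2}$ when $\tau\le e^{cd}$. For larger $\tau$ it suffices that $t_{\rm rel}\ge1$. For $d<d_0$ use $U(x)=\|x\|^2/2$, for which $t_{\rm rel}\ge\max(1,\tau^{-2})$.

For (ii), the potential (4) with $b_2=0$ in dimension $k\ge d_0$ has condition number at most $C_1k^2$, for a universal $C_1$. Let $k=\min\{d,\lfloor(\kappa/C_1)^{1/2}\rfloor\}$. If $k<d_0$, then $\min(\kappa,d^2)\le C$ and the Gaussian example suffices. Otherwise extend this potential to $\mathbb R^d$ by adding $x_i^2/m$ for each remaining coordinate. This preserves (1) and the Hessian bounds of Lemma B4, and does not change the laws of $z_1$ and $v_1$. So $t_{\rm rel}\ge ck^2/\tau^2$. ∎

*Proof of Proposition 5.* As in Proposition 3, $\operatorname{var}(f)\ge c$. By reversibility, the Dirichlet form of the Metropolis-adjusted chain at $f$ is at most
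$$E\big[\{f(x^*)-f(x)\}^2\,1(|z_1|<1/2)\big],\tag{8}$$
where $x^*$ is the proposal. We show that (8) is at most $C(T_0)/n^2$. By Lemma B5 we may draw $(x,p)$ from $\mu_0$, at a cost of $Ce^{-cn}$.

Consider first the leapfrog trajectory of the product Hamiltonian $U_0+K_1$, in the notation of Appendix B. Its $(y,q)$ and $(z_1,s_1)$ components evolve separately.

The vector field for $(y,q)$ vanishes at the origin and has a universal Lipschitz constant. The one-step error of the integrator is therefore at most $C\varepsilon^2\|(y,q)\|$. Let $R$ be the initial value of $\|(y,q)\|$. By Grönwall's inequality, each leapfrog position and half-step momentum is within $C(T_0)\varepsilon_0R$ of the corresponding component of the exact flow at one of the times $0,\varepsilon_0,2\varepsilon_0,\ldots$ in $[0,T_0]$.

The exact flow preserves the law of $(y,q)$, and the $y_i$ and $q_i$ have fixed sub-Gaussian laws. By Lemma B3, outside an event of probability $C(1+T_0/\varepsilon_0)e^{-cn}$ we have $R\le Cn^{1/2}$, and the exact flow satisfies $\|y\|^2\le0.36n$ and $\|\eta_1(q)\|^2\ge0.44n$ at all of these times. Since $\eta_1$ is Lipschitz, we can fix $\varepsilon_0$, depending only on $T_0$, so that the leapfrog positions and half-step momenta then satisfy
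$$\|y\|^2\le0.38n,\qquad\|\eta_1(q)\|^2\ge0.42n.\tag{9}$$

Next let $\delta$ be the initial value of $\ell-|s_1|$, and suppose that $\delta\ge8T_0$ and that initially $|z_1|<1/2$. While $|z_1|\le1$ the force is at most 2 in absolute value, so $s_1$ changes by at most $2T_0\le\delta/4$. By Lemma B6 the speed of $z_1$ is then at most $8/(3\delta)$. Induction on the steps shows that $z_1$ moves by at most $8T_0/(3\delta)\le1/3$, and so never leaves $[-1,1]$.

When (9) also holds, Lemma B5(a) shows that this trajectory is the leapfrog trajectory of $U+K$. When $\delta<8T_0$ we use $0\le f\le1/2$. Altogether (8) is at most
$$C(T_0)\big[E_{\mu_0}\{\max(1,\delta)^{-2}\}+e^{-cn}\big],$$
and Lemma B6 completes the proof. ∎

*Proof of Proposition 6.* Choose coordinates in which $\Sigma_\pi=I$, so that $C_P(\pi)\le C$ by the theorem quoted in Remark 1. For $R\ge1$ put
$$Q_R(p)=R(R^2+\|p\|^2)^{1/2}-R^2,\qquad K=Q_R+\chi(U^*-Q_R-R).$$
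The Hessian of $K$ is a convex combination of $\nabla^2Q_R$ and $\nabla^2U^*$ plus a positive semidefinite matrix, so $K$ is convex. Since $U^*$ is superlinear and $Q_R$ is Lipschitz, $K=U^*-R-1$ outside a compact set.

As $R\to\infty$, we have $K\to\|p\|^2/2$ and $\nabla K\to p$ pointwise. Also $K\ge Q_1$ and $\|\nabla K\|\le\|p\|+\|\nabla U^*\|$, which grows at most polynomially. Dominated convergence gives $\Sigma_\nu\to I$ and $V(K)\to2$. The result follows from Proposition 1 with $R$ large. ∎

## B Technical results

**Lemma B1.** *Let $W\ge0$ be convex on $\mathbb R^d$ with $W(0)=0$ and $e^{-W}$ integrable. Under the density proportional to $e^{-W}$, it holds that $E(W)\le d$ and $E(W^j)\le2\,j!\,(2d)^j$ for every integer $j\ge1$. If $K$ is a conjugate kinetic energy with $\Sigma_\nu=I$, then*
$$\|\nabla K(p)\|\le8d+4\beta K(p).$$

*Proof.* For $0<\theta<1$, convexity gives $(1-\theta)W(x)\ge W\{(1-\theta)x\}$. So $E(e^{\theta W})\le(1-\theta)^{-d}$. Letting $\theta\to0$ bounds the mean, and taking $\theta=1/(2d)$ bounds the other moments.

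It follows that the symmetric convex set $\{K\le2d\}$ has probability at least $1/2$. If it omitted a point of norm less than $1/4$, it would lie in a symmetric slab of width less than $1/2$, contradicting (F1). So $K(\zeta)\le2d$ whenever $\|\zeta\|\le1/4$. For such $\zeta$, convexity and (3) give
$$\zeta^T\nabla K(p)\le K(\zeta)-K(p)+p^T\nabla K(p)\le2d+\beta K(p).$$
Maximizing over $\zeta$ proves the result. ∎

**Lemma B2.** *If $K$ is an unconditional conjugate kinetic energy with $\Sigma_\nu=I$, then $E(v_i^2p_j^2)\le C\beta d$ for $i\ne j$.*

*Proof.* Let $\rho$ be the measure on $\{p_i=0\}$ obtained by restricting the density of $\nu$. Its mass is at most 1 by (F1). Since $K$ increases to infinity with $|p_i|$, we can integrate over $p_i$ exactly. With Lemma B1 this gives
$$E(v_i^2p_j^2)\le E\{(8d+4\beta K)|\partial_iK|\,p_j^2\}=2\int\{8d+4\beta(K+1)\}\,p_j^2\,d\rho.$$
Lemma B1 on the hyperplane gives $\int K^2d\rho\le Cd^2$. By the Cauchy–Schwarz inequality it remains to show that $\int p_j^4\,d\rho\le C$.

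Let $g$ be the joint density of $(p_i,p_j)$. It is even and log-concave, so it is largest at the origin. It gives probability at least $1/2$ to the disc of radius 2, so $g(0,0)\ge c$. The even log-concave function $g(0,\cdot)$ has integral at most 1, so after normalization its value at zero is still at least $c$. By (F1) its variance, and hence its fourth moment, is at most $C$. ∎

The remaining lemmas concern section 4.1, and $n$ is taken to be large. Put $U_\lambda=U_0+\lambda D$ and $K_\lambda=U_\lambda^*$, and let $\nu_\lambda$ have density proportional to $e^{-K_\lambda}$. Explicitly,
$$U_\lambda(x)=\sum_{j=1}^2(a+\lambda b_j)(z_j)+\sum_{i=1}^nu_\lambda(y_i)-\frac{0.4\lambda n}m.$$
Thus $\nu_\lambda$ is a product measure, and the $y$-component of $\nabla K_\lambda(s_1,s_2,q)$ is the vector $\eta_\lambda(q)$ with entries $(u_\lambda^*)'(q_i)$.

**Lemma B3.** *The constant $m$ can be chosen so that, for all $\lambda\in[0,1]$,*
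$$\pi_0(\|y\|^2>0.36n)\le e^{-cn},\qquad\nu_\lambda\{\|\eta_\lambda(q)\|^2<0.44n\}\le e^{-cn}.$$

*Proof.* As $m\to\infty$, the function $e^{-u_0}$ converges to the indicator of $[-1,1]$ and is dominated by $e^{-\omega}$. So $E_{\pi_0}(y_i^2)\to1/3$. Also
$$|r|-2/m\le u_\lambda^*(r)\le(m\omega)^*(r),$$
and the right-hand side decreases to $|r|$. Hence $E_{\nu_\lambda}(q_i^2)\to2$ uniformly in $\lambda$.

Put $X_i=(u_\lambda^*)'(q_i)^2$. Since $E_{\nu_\lambda}\{q_i(u_\lambda^*)'(q_i)\}=1$, we have $E_{\nu_\lambda}(X_i)\ge1/E_{\nu_\lambda}(q_i^2)$. We can therefore fix $m$ so that $E_{\pi_0}(y_i^2)\le0.35$ and $E_{\nu_\lambda}(X_i)\ge0.45$ for all $\lambda$.

The first inequality is now Chernoff's bound, as $y_i^2$ has an exponential moment. For the second, $X_i\le m^2q_i^2/4$ gives $E_{\nu_\lambda}(X_i^2)\le C$. Hence $E_{\nu_\lambda}(e^{-\theta X_i})\le\exp(-0.45\theta+C\theta^2)$ for $\theta>0$, and Chernoff's bound applies uniformly in $\lambda$. ∎

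**Lemma B4.** *The potentials $U_0$ and $U$ are unconditional and lie in $\mathcal U_d(2)$, and $(2/m)I\preceq\nabla^2U\preceq Cn^3I$. If $b_2=0$, then $n^3$ can be replaced by $n^2$.*

*Proof.* Symmetry is clear, and $U(0)=0$ because $D(0)<0$. Each $b_j$ is even, convex and $C^2$, with $b_j(0)=0$ and $|b_j'|\le\ell$. Also $b_1''\le\ell^2/2$ and $b_2''\le\ell^2n$. With $\lambda=\chi'\{D(x)\}\in[0,1]$,
$$\nabla U(x)=\nabla U_\lambda(x),\qquad\nabla^2U(x)=\nabla^2U_\lambda(x)+\chi''(D)\nabla D\,\nabla D^T.\tag{10}$$
Wherever $\chi''(D)\ne0$ we have $D\le2$, so $\|y\|^2\le Cn$ and $\|\nabla D\|^2\le Cn^2$. The Hessian bounds follow.

On $[1,\infty)$ the function $\omega'$ is convex and vanishes at 1. This gives $r\omega'(r)-2\omega(r)\ge|\omega'(r)|$ for all $r$, so $U_0\in\mathcal U_d(2)$. Convexity gives $\chi(D)\le\lambda D$, so $U(x)\le U_\lambda(x)$. It also gives $rb_j'(r)-2b_j(r)\ge-b_j(r)\ge-\ell|r|$. Therefore
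$$x^T\nabla U-2U\ge\sum_{j=1}^2\{n|\omega'(z_j)|-\lambda\ell|z_j|+0.4\lambda n/m\}.$$
If $|z_j|\le2$, the summand is nonnegative because $2\ell\le0.4n/m$. If $|z_j|\ge2$, it is nonnegative because $|\omega'(z_j)|=|z_j|-3/2\ge|z_j|/4$ and $\ell\le n/4$. ∎

**Lemma B5.** *Let $\mu_0=\pi_0\otimes\nu_1$, $G_x=\{D\le0\}$, $G_p=\{D\circ\nabla K_1\ge2\}$ and $G=G_x\times G_p$.*

*(a) It holds that $\nabla U=\nabla U_0$ on $G_x$ and $\nabla K=\nabla K_1$ on $G_p$. Moreover*
$$G_x\supseteq\{|z_1|\le2,\ |z_2|\le2,\ \|y\|^2\le0.38n\},\qquad G_p\supseteq\{\|\eta_1(q)\|^2\ge0.42n\},$$
*and the restriction on $z_2$ is unnecessary if $b_2=0$.*

*(b) It holds that $\mu_0(G^c)+\|\mu-\mu_0\|_{TV}\le Ce^{-cn}$.*

*(c) If $|g|\le n^N(1+\|x\|+\|p\|)^N$, then $|E(g)-E_{\mu_0}(g1_G)|\le C_Ne^{-cn}$, where $C_N$ depends only on $N$.*

*Proof.* (a) The first identity follows from (10). If $p\in G_p$ and $x=\nabla K_1(p)$, then (10) gives $\nabla U(x)=\nabla U_1(x)=p$, so $\nabla K(p)=x$. The inclusions follow from $0\le b_j(r)\le\ell|r|$ and $4\ell=0.02n/m\ge2$.

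(b) Since $a(r)\ge r^2+n/6$ for $|r|\ge2$, part (a) and Lemma B3 give $\mu_0(G^c)\le Ce^{-cn}$. We have $U\ge U_0$, with equality on $G_x$. So $\pi\le\pi_0/\pi_0(G_x)$ as measures, and $\|\pi-\pi_0\|_{TV}\le Ce^{-cn}$.

For the momentum, put
$$F_\lambda=\exp(1-2\lambda-K_\lambda),\qquad D_\lambda=D\circ\nabla K_\lambda.$$
Since $U\ge U_1-1$, we have $e^{-K}\ge F_1$. For a bound in the other direction, fix $p$ and let $x=\nabla K(p)$ and $\lambda=\chi'\{D(x)\}$. By (10), this $x$ attains the supremum in both $K(p)$ and $K_\lambda(p)$. Hence
$$K_\lambda(p)-K(p)=\chi\{D(x)\}-\lambda D(x)\le\chi(2)-2\lambda=1-2\lambda,$$
where the inequality is convexity of $\chi$. Thus $e^{-K}\le\sup_\lambda F_\lambda$.

Differentiating the conjugate gives $\partial_\lambda K_\lambda=-D_\lambda$, and so $\partial_\lambda F_\lambda=(D_\lambda-2)F_\lambda$. Therefore
$$F_1\le e^{-K}\le\sup_\lambda F_\lambda\le F_1+\int_0^1(2-D_\lambda)_+F_\lambda\,d\lambda.\tag{11}$$
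We always have $D_\lambda\ge-n$, and Lemma B3 gives $\nu_\lambda(D_\lambda<2)\le e^{-cn}$. So $E_{\nu_\lambda}(2-D_\lambda)_+\le\theta_n$, where $\theta_n=(n+2)e^{-cn}$.

Let $Z_\lambda=\int F_\lambda\,dp$ and $\bar Z=\sup_\lambda Z_\lambda$. The latter is finite because $K_\lambda(p)\ge c\|p\|^2/n^3$. Integrating (11) shows that both $\bar Z$ and $\int e^{-K}dp$ are at most $Z_1+\theta_n\bar Z$. Both are therefore at most $Z_1/(1-\theta_n)$. Together with $e^{-K}\ge F_1$, this gives $\nu\ge(1-\theta_n)\nu_1$, proving (b).

(c) Each of $U$, $U_0$, $K$ and $K_1$ exceeds its value at the origin by at least $c\|\cdot\|^2/n^3$. By Lemma B1, the second moments of $g$ under $\mu$ and $\mu_0$ are at most polynomial in $n$. The claim follows from (b) and the Cauchy–Schwarz inequality. ∎

**Lemma B6.** *Let $k_1=(a+b_1)^*$ and $\delta=\ell-|s|$. Then $|k_1'(s)|\le2/\delta$ whenever $\delta>0$. If $s$ has density proportional to $e^{-k_1}$, then*
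$$E\{k_1'(s)^2\}+E\{\max(1,\delta)^{-2}\}\le C/\ell^2.$$

*Proof.* If $r=k_1'(s)>0$, then
$$s\ge b_1'(r)=\ell-\frac{2\ell}{2+\ell r}\ge\ell-\frac2r.$$
This proves the first claim. Integrating it gives $k_1\le2\log2$ on $[-\ell/2,\ell/2]$, so $\int e^{-k_1}ds\ge\ell/4$. Since $k_1''\le1/2$, we also have $|k_1'(s)|\le3-\delta$ when $\delta<1$.

For $0\le r\le1$,
$$k_1(s)\ge|s|r-a(r)-b_1(r)=-\delta r-r^2+2\log(1+\ell r/2).$$
Take $r=1/\delta$ when $\delta\ge1$ and $r=1$ when $\delta<1$. The density of $s$ is then at most $C\delta^2/\ell^3$ in the first case and $Ce^\delta/\ell^3$ in the second. Both expectations are therefore at most
$$\frac C{\ell^3}\left\{\int_1^\ell d\delta+\int_{-\infty}^1(3-\delta)^2e^\delta\,d\delta\right\}\le\frac C{\ell^2}.\qquad∎$$
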